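# A Sharp Junta Theorem for Convex Sets via the Expected Gradient Outer Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedgut's theorem says that a Boolean function of total influence $I$ is $\varepsilon$-close to a function of $2^{O(I/\varepsilon)}$ coordinates. De, Nadimpalli and Servedio defined influences for symmetric convex sets in Gaussian space and conjectured the same bound, with linear functionals in place of coordinates. Gaussian space has no preferred basis, so it is unclear which functionals to keep. In this paper we prove the conjecture. Apart from a few directions in which the set is narrow, we keep the leading eigenvectors of an *expected gradient outer product* (EGOP) matrix. The analysis rests on a dimension-free logarithmic Sobolev inequality that bounds the spectral entropy of an EGOP matrix by the Frobenius and nuclear norms of the Hessian. As a consequence, every norm is within relative $L^1$ error $\varepsilon$ of a seminorm depending on $2^{O(1/\varepsilon)}$ directions. Both exponents are optimal up to constants.

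## 1 Introduction

Symmetric convex sets in Gaussian space behave in many ways like monotone Boolean functions. Following this analogy, De, Nadimpalli and Servedio [11] defined the total influence of a symmetric convex set $K\subseteq\mathbb R^d$. Up to a factor $\sqrt2$, it is

$$\operatorname{Inf}(K):=\int_K(d-|x|^2)\,d\gamma(x)=\frac{d}{dt}\gamma(tK)\Big|_{t=1},$$

where $\gamma$ is the standard Gaussian measure. A set has small influence when its measure grows slowly under dilation. They conjectured an analogue of Friedgut's theorem [16]: up to measure $\varepsilon$, the set $K$ agrees with a symmetric convex set that depends on only $2^{O(\operatorname{Inf}(K)/\varepsilon)}$ orthonormal directions.

Friedgut's argument treats one coordinate at a time, and its continuous versions depend on the basis. The influence of a convex set is invariant under rotation and does not specify a basis. This leads to the question:

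> ***In which coordinates does a convex set of small influence reveal the few directions that it depends on?***

We answer it with an idea from adaptive optimization. DePavia et al. [12] studied coordinate-wise methods such as Adagrad, which are also sensitive to rotation. They proposed working in the eigenbasis of the EGOP matrix under an isotropic distribution, and they analyzed that basis by relating the EGOP spectrum to the Hessian. We apply the same change of basis to a smoothed indicator of $K$. Their spectral comparison needs a slowly varying Hessian, which is unavailable here, so we replace it with an entropy inequality.

**Contributions.** **(1)** We prove the conjecture for every symmetric convex set and every $\varepsilon$, with directions given by the construction in Section 2. **(2)** We deduce a junta theorem for norms with $2^{O(1/\varepsilon)}$ directions. Both results are stated in Section 3. **(3)** In Section 4 we give a logarithmic Sobolev inequality for expected outer products, and use it to show that convexity forces EGOP spectral decay. **(4)** In Section 5 we show that neither exponent can be improved. All proofs are in Appendix A.

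### 1.1 Related Work

**Influences and Juntas.** The Boolean theory goes back to Kahn, Kalai and Linial [17] and Friedgut [16]. Falik and Samorodnitsky [14] derived influence inequalities from a logarithmic Sobolev inequality, and we follow that strategy. Continuous analogues, such as those of Keller, Mossel and Sen [18] and Austin [1], use partial derivatives in a fixed basis.

For convex influences, the partial result in [11] finds a bounded number of directions such that averaging $\mathbf 1_K$ over them leaves a nearly constant function. Every junta has this property, but the converse fails.

**Sparsification of Gaussian Suprema.** De, Nadimpalli, O'Donnell and Servedio [10] approximated the supremum of a Gaussian process, within $\varepsilon$ times its mean, by a maximum of $2^{2^{O(1/\varepsilon)}}$ affine functions. They deduced a junta theorem for norms. Nadimpalli [22] reduced the number of affine functions to the optimal $2^{O(1/\varepsilon^2)}$.

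These are the strongest earlier results that we know. Applied to the norm of $K$, they give dimension-free bounds for sets. That application needs accuracy $\varepsilon/\operatorname{Inf}(K)$ or finer, so the resulting exponent is at least quadratic in $\operatorname{Inf}(K)/\varepsilon$. We count directions instead of affine pieces and obtain a linear exponent.

**Outer Products, Matrix Entropy and Moment Maps.** Leading EGOP eigenspaces are known as active subspaces [6], and sampled gradients have been used to test for linear juntas [9]. Our entropy functional is the matrix entropy of Chen and Tropp [5], applied to rank-one matrices. To handle log-concave measures we use moment maps [8, 19], Kolesnikov's curvature bound for Hessian metrics [20], and Fathi's observation that moment maps provide Stein kernels [15].

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb I$ for the identity matrix, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The standard Gaussian measure on any Euclidean space is $\gamma$, and $P_S$ is the orthogonal projection onto a subspace $S$.

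A function is an *$S$-junta* if it depends only on $P_Sx$. A set is an $S$-junta if its indicator is one. Given $S$, we write $x=(y,z)\in S\times S^\perp$, and $\mathbb E_z$ and $\operatorname{Var}_z$ refer to $z\sim\gamma$ with $y$ fixed.

A set $K$ is symmetric if $K=-K$. If it is also closed, convex and of positive measure, it is the unit ball of a seminorm $\|\cdot\|_K$. Logarithms are natural, and $0\log0=0$.

## 2 EGOP Reparameterization of a Convex Set

For a Lipschitz function $f:\mathbb R^d\to\mathbb R$, define

$$\operatorname{EGOP}(f):=\mathbb E_{x\sim\gamma}\big[\nabla f(x)\nabla f(x)^\top\big].$$

We apply this to a log-concave smoothing of $\mathbf 1_K$. Gradients can be arbitrarily large along directions in which $K$ is narrow, so we set those directions aside first.

> **Algorithm 1: Junta from the EGOP eigenbasis**
>
> **Input:** a closed symmetric convex set $K$ with $p=\gamma(K)>0$, a width $\theta>0$, and a rank $k$.
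>
> 1. Form $\Sigma=p^{-1}\int_Kxx^\top d\gamma$. Let $S_0$ be the span of its eigenvectors with eigenvalue below $1/2$.
> 2. Set $f(x)=\exp\big(-(\|x\|_K-1)_+/\theta\big)$.
> 3. Compress $\operatorname{EGOP}(f)$ to $S_0^\perp$. Let $u_1,u_2,\dots$ be an orthonormal eigenbasis of the compression, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.
> 4. Set $S_k=S_0\oplus\operatorname{span}(u_1,\dots,u_k)$, or $S_k=\mathbb R^d$ if $k\ge\dim S_0^\perp$.
> 5. For $y\in S_k$, set $q_k(y)=\gamma\{z\in S_k^\perp:(y,z)\in K\}$.
>
> **Return:** $L=\{x:q_k(P_{S_k}x)\ge1/2\}$.

By Prékopa's theorem, $q_k$ is even and log-concave. The output is therefore a symmetric convex $S_k$-junta.

## 3 Approximation Guarantees in the EGOP Eigenbasis

Our main result confirms the conjecture of [11].

**Theorem 1 (Junta theorem for convex sets).** *There is a universal constant $C$ with the following property. For every closed symmetric convex $K\subseteq\mathbb R^d$ and every $\varepsilon>0$, there are a subspace $S$ and a symmetric convex $S$-junta $L$ such that*

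$$\dim S\le\exp\big(C\operatorname{Inf}(K)/\varepsilon\big)\qquad\text{and}\qquad\gamma(K\triangle L)\le\varepsilon .$$

*If $\varepsilon<\min\{\gamma(K),1-\gamma(K)\}$, then Algorithm 1 returns such a set for*

$$\theta=\frac{\varepsilon}{2600\operatorname{Inf}(K)},\qquad k=\big\lfloor\exp(2\cdot10^5/\theta)\big\rfloor .\tag{1}$$

The bound involves neither $d$ nor $\gamma(K)$. It therefore also gives relative error for sets of very small measure. Taking $\varepsilon=\eta\gamma(K)$, the exponent becomes $C/\eta$ times the logarithmic derivative of $\gamma(tK)$ at $t=1$.

Applying the theorem to the sublevel sets of a norm gives the following.

**Corollary 2 (Junta theorem for norms).** *There is a universal constant $C'$ with the following property. For every norm $N$ on $\mathbb R^d$ and every $\varepsilon\in(0,1)$, there is a seminorm $\widetilde N$ that is an $S$-junta, with*

$$\dim S\le\exp(C'/\varepsilon)\qquad\text{and}\qquad\mathbb E_\gamma|N-\widetilde N|\le\varepsilon\,\mathbb E_\gamma N .$$

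With $k$ directions, the relative error is thus $O(1/\log k)$. The sparsification theorems of [10] and [22] give $O(1/\log\log k)$ and $O(1/\sqrt{\log k})$ respectively.

## 4 EGOP Spectral Decay from an Entropy Inequality

For a bounded random vector $g$ with $\sigma=\mathbb E[gg^\top]$, define

$$\operatorname{Ent}(g):=\mathbb E\big[|g|^2\log|g|^2\big]-\operatorname{tr}(\sigma\log\sigma).$$

This is nonnegative because $X\mapsto\operatorname{tr}(X\log X)$ is convex. It is large when the spectrum of $\sigma$ is flat. Indeed, if $\sigma\preceq\lambda\mathbb I$, then Jensen's inequality gives

$$\operatorname{Ent}(g)\ge\operatorname{tr}\sigma\cdot\log(\operatorname{tr}\sigma/\lambda).\tag{2}$$

**Theorem 3 (Logarithmic Sobolev inequality for outer products).** *Let $M$ be a complete connected Riemannian manifold without boundary. Let $\mu=e^{-U}\mathrm{vol}$ be a probability measure, with $U$ smooth and Bakry–Émery curvature $\operatorname{Ric}+\nabla^2U\ge1/2$. Then every smooth compactly supported $g:M\to\mathbb R^D$ satisfies*

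$$\operatorname{Ent}_\mu(g)\le151\,\mathbb E_\mu\big[\|dg\|_F^2+|g|\,\|dg\|_*\big].$$

For $\mu=\gamma$ and $g=\nabla f$, the left side controls the spectral entropy of $\operatorname{EGOP}(f)$, and $dg$ is the Hessian of $f$. The nuclear norm term cannot be dropped. For $g(x)=x/\sqrt d$, cut off far from the origin, the entropy is about $\log d$ while the Frobenius term is about $1$.

### 4.1 Convexity Induces EGOP Spectral Decay

The nuclear norm of the Hessian of a convex function is its trace, which can be integrated by parts. This turns Theorem 3 into a basis-free inequality of Kahn–Kalai–Linial type.

**Theorem 4.** *Let $\nu$ be a finite measure on $\mathbb R^m$ with an even log-concave density, and let $\mu=\nu\otimes\gamma$ on $\mathbb R^m\times\mathbb R^n$. Let $V\ge0$ be even, convex and Lipschitz, and put $f=e^{-V}$. Suppose that $\int\nabla_zf\,\nabla_zf^\top d\mu\preceq\lambda\mathbb I$ for some $\lambda>0$. Then $v:=\int\operatorname{Var}_z(f)\,d\nu$ satisfies*

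$$v\log\frac v\lambda\le453\int\langle x,\nabla V(x)\rangle\,d\mu(x).$$

Directions with small EGOP eigenvalues therefore carry little variance, however many of them there are.

The freedom to choose $\nu$ is what gives the sharp exponent. With $\nu=\gamma$ and $f$ as in Algorithm 1, the right side can be of order $1/\theta$. We instead restrict $\nu$ to the convex set on which slices of $K$ have measure at least $1/4$. The right side is then of order $1/\theta$ times the approximation error, and that error cancels from both sides.

## 5 Optimality of the Bounds

The cube shows that both exponents are of the right order, whichever subspace is used.

**Proposition 5.** *There is a universal $c>0$ such that the following holds for all sufficiently large $d$ and all subspaces $S\subseteq\mathbb R^d$ with $\dim S\le d^{1/4}$.*

1. *For each $\varepsilon\in[1/d,1/8]$ there is a centered cube $K$, independent of $S$, with $\operatorname{Inf}(K)\le16\varepsilon\log d$ and $\gamma(K\triangle L)>\varepsilon$ for every measurable $S$-junta $L$.*
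2. *Every measurable $S$-junta $h$ satisfies $\mathbb E_\gamma\big|\|x\|_\infty-h(x)\big|\ge c\,\mathbb E_\gamma\|x\|_\infty/\log d$.*

Thus more than $\exp(\operatorname{Inf}(K)/(64\varepsilon))$ directions can be necessary in Theorem 1, and $\exp(\Omega(1/\varepsilon))$ in Corollary 2.

## 6 Conclusions and Limitations

The EGOP eigenbasis supplies the coordinates needed for a Friedgut theorem for convex sets, and it gives the optimal exponent.

Our constants are large: the proof gives $C=10^9$. Algorithm 1 uses exact expectations, and we have not analyzed a version based on samples or membership queries. We bound the number of directions and make no claim about the number of facets. Symmetry cannot simply be removed from Theorem 1, since a quadrant in the plane has zero influence but depends on two directions.

Theorem 4 allows any even log-concave law on the retained variables but needs the discarded ones to be Gaussian. We do not know whether Corollary 2 holds for all log-concave measures.

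## References

[1] T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.*, 2016.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[5] R. Chen, J. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. *Electron. J. Probab.*, 2014.

[6] P. Constantine. *Active Subspaces*. SIAM, 2015.

[7] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.

[8] D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.

[9] A. De, E. Mossel, J. Neeman. Is your function low-dimensional? *COLT*, 2019.

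[10] A. De, S. Nadimpalli, R. O'Donnell, R. Servedio. Sparsifying suprema of Gaussian processes. Preprint, 2024.

[11] A. De, S. Nadimpalli, R. Servedio. Convex influences. *ITCS*, 2022.

[12] A. DePavia, J. Cruzado, J. Liang, V. Charisopoulos, R. Willett. Faster adaptive optimization via expected gradient outer product reparameterization. arXiv:2502.01594.

[13] K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.

[14] D. Falik, A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 2007.

[15] M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.

[16] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

[17] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[18] N. Keller, E. Mossel, A. Sen. Geometric influences. *Ann. Probab.*, 2012.

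[19] B. Klartag. Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*, 2014.

[20] A. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 2014.

[21] G. Lindblad. Completely positive maps and entropy inequalities. *Comm. Math. Phys.*, 1975.

[22] S. Nadimpalli. Optimal sparsification of Gaussian processes. Preprint, 2026. (Quoted from memory and used only for comparison.)

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[24] F.-Y. Wang. *Analysis for Diffusion Processes on Riemannian Manifolds*. World Scientific, 2014.

## A Proofs

**Published results used in the proofs.** Besides textbook tools, we rely on the following.

**(F1) Log-concavity** [3]. Marginals of log-concave functions are log-concave. The measure $\gamma$ conditioned on a convex set has covariance at most $\mathbb I$.

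**(F2) Gaussian inequalities** [2, 23]. For Lipschitz $h$,
$$\operatorname{Var}_\gamma h\le\mathbb E|\nabla h|^2,\qquad\mathbb E|h-\mathbb Eh|\le\sqrt{\pi/2}\;\mathbb E|\nabla h|.$$
For a Borel set $A$ with Euclidean $t$-neighborhood $A_t$,
$$\liminf_{t\downarrow0}t^{-1}\big(\gamma(A_t)-\gamma(A)\big)\ge\sqrt{2/\pi}\,\min\{\gamma(A),1-\gamma(A)\}.$$

**(F3) Monotonicity of quantum relative entropy under measurement** [21]. Let $Y$ be a bounded random positive semidefinite matrix with $\mathbb EY=\mathbb I$. For every unit vector $e$ and every $\sigma\succ0$,
$$\mathbb E\Big[\langle e,Ye\rangle\log\frac{\langle e,Ye\rangle}{\operatorname{tr}(Y\sigma)}\Big]\le-\langle e,(\log\sigma)e\rangle .$$

**(F4) Derivative formulas of Bismut and Elworthy–Li** [13; 24, Section 2.2]. In the setting of Theorem 3, let $X_t$ be the diffusion generated by $\frac12(\Delta-\nabla U\cdot\nabla)$, started at $x$, with semigroup $\mathsf P_t$. Let $\Pi_t:T_xM\to T_{X_t}M$ be stochastic parallel transport. There are a standard Brownian motion $b_t$ in $T_xM$ and adapted linear maps $W_t$ of $T_xM$, with $\|W_t\|_{\rm op}\le e^{-t/4}$, such that for all $G\in C_c^\infty(M)$ and $a\in T_xM$,
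$$d(\mathsf P_tG)_x(a)=\mathbb E\big[dG(\Pi_tW_ta)\big]=\frac1t\,\mathbb E\Big[G(X_t)\int_0^t\langle W_sa,db_s\rangle\Big].$$

**(F5) Optimal transport.** Let $\nabla\psi$ be the Brenier map from $e^{-U_1}$ to $e^{-U_2}$, two positive probability densities on $\mathbb R^m$.

- If $U_1-\frac b2|x|^2$ is concave and $U_2-\frac a2|x|^2$ is convex, with $a,b>0$, then $\nabla\psi$ is $\sqrt{b/a}$-Lipschitz [4].
- If $U_1$ and $U_2$ are locally $C^{l,\alpha}$, with $0<\alpha<1$, then $\psi$ is locally $C^{l+2,\alpha}$ [7].
- If $U_1$ and $U_2$ are smooth and $U_2$ is convex, then the metric $\nabla^2\psi$ with the measure $e^{-U_1}dx$ has Bakry–Émery tensor at least $\frac12\nabla^2U_1$. The Hessians here are Euclidean [20].

### A.1 Proofs from Section 3

In this subsection we assume Theorem 4, which is proved independently in Section A.2. Write $p=\gamma(K)>0$, $\mathcal I=\operatorname{Inf}(K)$ and $N=\|\cdot\|_K$.

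**Helper lemmas.** The first lemma deals with the narrow directions.

**Lemma 6.** *We have $\dim S_0\le2\mathcal I/p$, and $N(z)\le\sqrt2\,|z|$ for all $z\in S_0^\perp$. Moreover, $\min\{p,1-p\}\le2\mathcal I$.*

*Proof.* By symmetry and (F1), $\Sigma\preceq\mathbb I$. Since $\operatorname{tr}(\mathbb I-\Sigma)=\mathcal I/p$, at most $2\mathcal I/p$ eigenvalues of $\Sigma$ lie below $1/2$.

Write $N(x)=\sup_{u\in K^\circ}\langle u,x\rangle$, where $K^\circ$ is the polar set. Each $u\in K^\circ$ satisfies $|\langle u,x\rangle|\le1$ on $K$. Hence
$$\tfrac12|P_{S_0^\perp}u|^2\le\langle u,\Sigma u\rangle\le1,$$
which proves the second claim.

If $S_0\ne\{0\}$, then $p\le2\mathcal I$ by the first claim. Otherwise $K$ contains the centered ball of radius $1/\sqrt2$. Then $(1+t)K$ contains the $t/\sqrt2$-neighborhood of $K$, and (F2) gives $\mathcal I\ge\min\{p,1-p\}/\sqrt\pi$. ∎

The second lemma shows that a small error cannot come mostly from nearly empty slices.

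**Lemma 7.** *Let $q:\mathbb R^m\to[0,1]$ be log-concave with $\int q\,d\gamma=p>0$. If $e:=\int q(1-q)\,d\gamma\le p/32$, then*
$$e':=\int_{\{q\ge1/4\}}q(1-q)\,d\gamma\ge e/9 .$$

*Proof.* The function $a(s)=\gamma\{q\ge2^{-s}\}$ is nondecreasing, and it is log-concave by (F1). Since $\int_{\{q<1/2\}}q\,d\gamma\le2e$, we have $a(1)\ge p-2e\ge p/2$. Since $q(1-q)\ge3/16$ on $\{1/4\le q<1/2\}$, we have $a(2)-a(1)\le16e'/3$. Thus $r:=a(2)/a(1)\le3/2$.

Log-concavity gives $a(l+1)\le r\,a(l)$ for all integers $l\ge1$. It follows that
$$a(l+1)-a(l)\le(r-1)a(l)\le r^{l-1}\big(a(2)-a(1)\big).$$
Therefore
$$e-e'\le\int_{\{q<1/4\}}q\,d\gamma\le\frac{16e'}3\sum_{l\ge2}2^{-l}(3/2)^{l-1}=8e'.\qquad∎$$

**Proof of Theorem 1.** If $\varepsilon\ge\min\{p,1-p\}$, take $L$ to be a hyperplane through the origin or all of $\mathbb R^d$. This also covers $p=0$.

Otherwise define $\theta$ and $k$ by (1), and put $\delta=\theta\mathcal I=\varepsilon/2600$. Then $\delta<p/2600$, and $\theta<1$ by Lemma 6. Since $\log\theta\ge-1/\theta$,
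$$\log\big(\theta^2(k+1)\big)\ge(2\cdot10^5-2)/\theta.\tag{3}$$
Lemma 6 also gives
$$\dim S_k\le2\mathcal I/\varepsilon+k\le\exp(10^9\,\mathcal I/\varepsilon).$$

For each $j$, define $S_j$ and $q_j$ as in Algorithm 1, and put $e_j=\int q_j(1-q_j)\,d\gamma$. The output of the algorithm satisfies
$$\gamma(K\triangle L)=\int\min\{q_k,1-q_k\}\,d\gamma\le2e_k .$$
It therefore suffices to prove $e_k\le72\delta$. Suppose instead that $e_k>72\delta$.

*Step 1: smoothing error and eigenvalues.* By (F1), $t\mapsto\gamma(tK)$ is log-concave. Hence $\gamma((1+t)K)\le p\,e^{t\mathcal I/p}$ for $t\ge0$, and
$$\mathbb Ef=\int_0^\infty e^{-s}\gamma\big((1+\theta s)K\big)\,ds\le\frac p{1-\delta/p}\le p+2\delta .$$
Since $f\ge\mathbf 1_K$, this gives $\mathbb E|f-\mathbf 1_K|\le2\delta$.

By Lemma 6, $|P_{S_0^\perp}\nabla f|^2\le2\theta^{-2}f\,\mathbf 1_{K^c}$ almost everywhere. Thus $\sum_l\lambda_l\le4\delta/\theta^2$. Together with (3), this gives
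$$\lambda_{j+1}\le\lambda:=\frac{4\delta}{\theta^2(k+1)}\le\delta\qquad\text{for all }j\ge k.\tag{4}$$

The variances of two $[0,1]$-valued functions differ by at most twice their $L^1$ distance. So for every splitting $x=(y,z)$,
$$\int\big|\operatorname{Var}_zf-\operatorname{Var}_z\mathbf 1_K\big|\,d\gamma(y)\le4\delta.\tag{5}$$

*Step 2: a rank at which the error is of order $\delta$.* Let $f_j=\mathbb E[f\mid P_{S_j}x]$ and $v_j=\mathbb E(f-f_j)^2$. By (5), $|v_j-e_j|\le4\delta$. The one-dimensional Poincaré inequality along $u_{j+1}$ and Jensen's inequality give
$$v_j-v_{j+1}=\mathbb E(f_{j+1}-f_j)^2\le\mathbb E\langle\nabla f,u_{j+1}\rangle^2=\lambda_{j+1}.$$
Hence $e_j\le e_{j+1}+9\delta$ for $j\ge k$.

Since $e_j=0$ once $S_j=\mathbb R^d$, there is a largest $j\ge k$ with $e_j>72\delta$. For this $j$, write $e=e_j$, $q=q_j$ and $x=(y,z)\in S_j\times S_j^\perp$. Then
$$72\delta<e\le81\delta\le p/32 .$$

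*Step 3: the measure on the retained variables.* Let $\nu$ be the unnormalized restriction of $\gamma$ to the symmetric convex set $\{y:q(y)\ge1/4\}$, and let $\mu=\nu\otimes\gamma$. Lemma 7 and (5) give
$$v:=\int\operatorname{Var}_zf\,d\nu\ge e/9-4\delta>e/18>4\delta.\tag{6}$$
The space $S_j^\perp$ is spanned by the eigenvectors $u_l$ with $l>j$, and $\mu\le\gamma$. So (4) gives $\int\nabla_zf\,\nabla_zf^\top d\mu\preceq\lambda\mathbb I$.

*Step 4: the right side of Theorem 4.* We have $f=e^{-V}$ with $V=(N-1)_+/\theta$. By homogeneity of $N$,
$$\langle x,\nabla V\rangle=\theta^{-1}N\,\mathbf 1_{\{N>1\}}\quad\text{almost everywhere.}$$

Fix $y$ with $q=q(y)\ge1/4$, and let $h(z)=(N(y,z)-1)_+$. This function is $\sqrt2$-Lipschitz by Lemma 6. It vanishes on a set of measure $q$, and so does its gradient. By (F2),
$$2q\,\mathbb E_zh\le2\,\mathbb E_z(\mathbb E_zh-h)_+=\mathbb E_z|h-\mathbb E_zh|\le\sqrt\pi\,(1-q).$$
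Thus $\mathbb E_zh\le4(1-q)$, and
$$\mathbb E_z\big[N\mathbf 1_{\{N>1\}}\big]\le5(1-q)\le20\,q(1-q).$$
Integrating over $\nu$ gives $\int\langle x,\nabla V\rangle\,d\mu\le20e/\theta$.

*Step 5: contradiction.* By (4) and (6), $v/\lambda>\theta^2(k+1)>1$. Theorem 4 now gives
$$\frac e{18}\log\big(\theta^2(k+1)\big)\le v\log\frac v\lambda\le453\cdot\frac{20e}\theta .$$
Hence $\log(\theta^2(k+1))\le163080/\theta$, which contradicts (3). ∎

**Proof of Corollary 2.** Normalize $\mathbb EN=1$. It suffices to reach error $8\varepsilon$ with $\exp(O(1/\varepsilon))$ directions.

Let $K_t=\{N\le t\}$. Then $\operatorname{Inf}(K_t)=t\frac d{dt}\gamma(K_t)$, which is positive by Lemma 6, and
$$\int_0^\infty\operatorname{Inf}(K_t)\,dt=\mathbb EN=1 .$$
By averaging, there is $a\in(0,\varepsilon)$ such that the levels $t_l=a+l\varepsilon$ satisfy $\varepsilon\sum_{l\ge0}\operatorname{Inf}(K_{t_l})\le1$.

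Put $T=\lceil\varepsilon^{-2}\rceil$ and $N'=\varepsilon\sum_{l<T}\mathbf 1_{\{N>t_l\}}$. Then
$$|N-N'|\le\varepsilon+(N-T\varepsilon)_+\le\varepsilon+\varepsilon N^2/4 .$$
Every $u$ in the dual unit ball satisfies $\sqrt{2/\pi}\,|u|=\mathbb E|\langle u,x\rangle|\le1$. So $N$ is $\sqrt{\pi/2}$-Lipschitz, and $\mathbb EN^2\le1+\pi/2$ by (F2). Thus $\mathbb E|N-N'|\le2\varepsilon$.

Apply Theorem 1 to each $K_{t_l}$ with $l<T$, with accuracy $\varepsilon\operatorname{Inf}(K_{t_l})$. Let $S'$ be the sum of the resulting subspaces, so that $\dim S'\le Te^{C/\varepsilon}$. Replacing each set by its approximation changes $N'$ by at most $\varepsilon$ in $L^1$. So $N$ is within $3\varepsilon$ of an $S'$-junta. Conditional expectation is an $L^1$ contraction, so for the splitting given by $S'$,
$$\mathbb E|N-\mathbb E_zN|\le6\varepsilon .$$

It remains to restore homogeneity. As in [10], we use a concentrated function of a few extra variables in place of a constant. If $\dim S'^\perp<T$, take $\widetilde N=N$. Otherwise choose $S''\subseteq S'^\perp$ of dimension $T$, and set
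$$H(y,s)=\mathbb E_zN(y+sz),\qquad\widetilde N(x)=H\big(P_{S'}x,\ |P_{S''}x|/\sqrt T\big).$$
The function $H$ is a seminorm that is even in $s$, hence nondecreasing in $|s|$. So $\widetilde N$ is a seminorm, and it is an $(S'\oplus S'')$-junta.

By Jensen's inequality $\mathbb E_zN(z)\le1$, so $|H(y,s)-H(y,1)|\le|s-1|$. For $s=|P_{S''}x|/\sqrt T$,
$$\mathbb E|s-1|\le\mathbb E|s^2-1|\le\sqrt{2/T}\le2\varepsilon .$$
Hence $\mathbb E|N-\widetilde N|\le8\varepsilon$. ∎

### A.2 Proofs from Section 4

We prove Theorem 3 by running the heat flow on $gg^\top$. The rate at which entropy is dissipated is quadratic in the derivative of the flow. We use one formula from (F4) for each of the two factors. The next lemma contains the resulting estimate.

**Lemma 8.** *Let $g\in\mathbb R^D$ and $B\in\mathbb R^{D\times n}$ be bounded and random, and let $B_a$ denote the columns of $B$. Let $\xi\in\mathbb R^n$ be a random vector on the same space with $\mathbb Ee^{\langle w,\xi\rangle}\le e^{|w|^2/2}$ for all $w$. Suppose that for every $a$,*
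$$A_a:=\mathbb E[\xi_a\,gg^\top]=\mathbb E[B_ag^\top+gB_a^\top].$$
*Put $\sigma=\mathbb E[gg^\top]$, $R_u=(\sigma+u\mathbb I)^{-1}$ and $\mathcal E=\mathbb E\big[\|B\|_F^2+|g|\,\|B\|_*\big]$. Then*
$$J:=\sum_a\int_0^\infty\operatorname{tr}(A_aR_uA_aR_u)\,du\le\sqrt{8\,\mathcal E\big(\mathcal E+2\operatorname{Ent}(g)\big)} .$$

*Proof.* The vector $g$ lies in the range of $\sigma$ almost surely. Projecting the columns of $B$ onto that range preserves the hypothesis and does not increase $\mathcal E$. We may therefore assume $\sigma\succ0$, in which case
$$\int_0^\infty R_u\sigma R_u\,du=\mathbb I.\tag{7}$$

Let $(g',\xi')$ be an independent copy of $(g,\xi)$, with expectation $\mathbb E'$. Using each expression for $A_a$ once,
$$J=2\int_0^\infty\mathbb E\,\mathbb E'\big[\langle B\xi',R_ug'\rangle\,\langle g,R_ug'\rangle\big]\,du .$$

Take a singular value decomposition $B=\sum_cs_c\,\alpha_c\beta_c^\top$ with $s_c>0$, and define
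$$Q=\sum_c\frac{s_c}{s_c+|g|}\,\beta_c\beta_c^\top,\qquad\kappa=\int_0^\infty\langle g,R_ug'\rangle^2\,du .$$
Then $0\preceq Q\preceq\mathbb I$ and $|g|^2\operatorname{tr}Q\le|g|\,\|B\|_*$. By Cauchy–Schwarz,
$$\langle B\xi',R_ug'\rangle^2\le\langle\xi',Q\xi'\rangle\sum_cs_c(s_c+|g|)\,\langle\alpha_c,R_ug'\rangle^2 .$$
By (7), $\int_0^\infty\mathbb E'\langle\alpha_c,R_ug'\rangle^2du=1$. A second application of Cauchy–Schwarz therefore gives
$$J^2\le4\,\mathcal E\cdot\mathbb E\,\mathbb E'\big[\kappa\,\langle\xi',Q\xi'\rangle\big].\tag{8}$$

Fix $(g,B)$ with $g\ne0$. By (7), $\kappa/|g|^2$ is a probability density with respect to $\mathbb E'$. For an auxiliary standard Gaussian vector $\zeta$,
$$\mathbb E'e^{\langle\xi',Q\xi'\rangle/4}=\mathbb E_\zeta\mathbb E'e^{\langle Q^{1/2}\zeta,\xi'\rangle/\sqrt2}\le\det(\mathbb I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.$$
The variational formula for relative entropy then gives
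$$\mathbb E'\big[\kappa\,\langle\xi',Q\xi'\rangle\big]\le4\,\mathbb E'\Big[\kappa\log\frac\kappa{|g|^2}\Big]+2|g|\,\|B\|_* .\tag{9}$$

Now apply (F3) with $Y=\int_0^\infty R_ug'g'^\top R_u\,du$ and $e=g/|g|$. We have $\langle e,Ye\rangle=\kappa/|g|^2$. By (7), $\mathbb E'Y=\mathbb I$ and $\operatorname{tr}(Y\sigma)=|g'|^2$. Multiplying (F3) by $|g|^2$ and averaging over $g$ gives
$$\mathbb E\,\mathbb E'\Big[\kappa\log\frac\kappa{|g|^2|g'|^2}\Big]\le-\operatorname{tr}(\sigma\log\sigma).$$
For fixed $g'$ we have $\mathbb E\kappa=|g'|^2$, again by (7). Therefore
$$\mathbb E\,\mathbb E'\big[\kappa\log(\kappa/|g|^2)\big]\le\operatorname{Ent}(g).$$
Combining this with (8) and (9) yields $J^2\le4\mathcal E\,(4\operatorname{Ent}(g)+2\mathcal E)$. ∎

**Proof of Theorem 3.** Write $\mathcal H=\operatorname{Ent}_\mu(g)$, which is finite, and $\mathcal E=\mathbb E_\mu[\|dg\|_F^2+|g|\,\|dg\|_*]$. Let $\sigma_t=\mathsf P_t(gg^\top)$.

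Fix $x\in M$, $t>0$ and an orthonormal basis of $T_xM$. By (F4), Lemma 8 applies to $g(X_t)$ with
$$B=\sqrt t\;dg\circ\Pi_tW_t,\qquad\xi=\frac1{\sqrt t}\int_0^tW_s^\top db_s,\qquad A_a=\sqrt t\,\partial_a\sigma_t(x).$$
The moment condition on $\xi$ holds because $\langle w,\xi\rangle$ is the endpoint of a continuous martingale with quadratic variation at most $|w|^2$.

Let $J_t(x)$, $\mathcal E_t(x)$ and $\mathcal H_t(x)$ be the resulting values of $J$, $\mathcal E$ and the entropy. The measure $\mu$ is invariant and $\sqrt t\,e^{-t/4}\le1$, so
$$\int\mathcal E_t\,d\mu\le\sqrt t\,e^{-t/4}\,\mathcal E .$$
Convexity of $X\mapsto\operatorname{tr}(X\log X)$ gives $\int\mathcal H_t\,d\mu\le\mathcal H$. By Lemma 8 and Cauchy–Schwarz,
$$\int J_t\,d\mu\le t^{1/4}e^{-t/8}\sqrt{8\mathcal E(\mathcal E+2\mathcal H)}.\tag{10}$$

For $\eta>0$, let
$$h_\eta(t)=\int\operatorname{tr}\big[(\sigma_t+\eta\mathbb I)\log(\sigma_t+\eta\mathbb I)\big]\,d\mu .$$
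With $R_u=(\sigma_t+u\mathbb I)^{-1}$, we have $\partial_a\log(\sigma_t+\eta\mathbb I)=\int_\eta^\infty R_u(\partial_a\sigma_t)R_u\,du$. This logarithm is a Lipschitz function of $\sigma_t$, so we may integrate by parts:
$$-h_\eta'(t)=\frac12\int\sum_a\int_\eta^\infty\operatorname{tr}\big(\partial_a\sigma_t\,R_u\,\partial_a\sigma_t\,R_u\big)\,du\,d\mu\le\frac1{2t}\int J_t\,d\mu .$$

As $t\to\infty$, $\sigma_t$ converges in $L^2(\mu)$ to $\mathbb E_\mu[gg^\top]$. Integrating in $t$, using (10), and letting $\eta\downarrow0$, we obtain
$$\mathcal H\le\sqrt{2\mathcal E(\mathcal E+2\mathcal H)}\int_0^\infty t^{-3/4}e^{-t/8}\,dt .$$
The integral equals $8^{1/4}\,\Gamma(1/4)<6.1$. Hence $\mathcal H^2\le75\,\mathcal E^2+150\,\mathcal E\mathcal H$, and so $\mathcal H\le151\,\mathcal E$. ∎

**A metric adapted to a log-concave measure.** The next lemma collects facts about moment maps from [8, 15, 19, 20]. We include a proof because we need two-sided bounds, which make the metric complete.

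**Lemma 9.** *Let $\nu=e^{-U}dy$ be a probability measure on $\mathbb R^m$, with $U$ smooth and even and $a\mathbb I\preceq\nabla^2U\preceq b\mathbb I$ for some $0<a\le b$. There is a smooth symmetric matrix field $\tau$, with $b^{-1}\mathbb I\preceq\tau\preceq a^{-1}\mathbb I$, such that:*

1. *the metric $\tau^{-1}$ with the measure $\nu$ has Bakry–Émery curvature at least $1/2$;*
2. *$\int\langle y,F\rangle\,d\nu=\int\operatorname{tr}(\tau\,DF)\,d\nu$ for every bounded smooth vector field $F$ with bounded Jacobian $DF$.*

*Proof.* Let $\mathcal C$ be the set of even functions $\psi$ with $\psi(0)=0$ for which both $\psi-|x|^2/(2b)$ and $|x|^2/(2a)-\psi$ are convex. This set is convex, and it is compact for locally uniform convergence.

Map each $\psi\in\mathcal C$ to the Brenier potential, normalized to vanish at $0$, from the probability measure proportional to $e^{-\psi}$ to $\nu$. By (F5), the Brenier map is $1/a$-Lipschitz and its inverse is $b$-Lipschitz. The potential is even by uniqueness, so it lies in $\mathcal C$.

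This self-map of $\mathcal C$ is continuous. Indeed, if $\psi_l\to\psi$, the source densities converge in $L^1$. The gradient of any limit point of the image potentials then transports the limiting source to $\nu$, and Brenier's uniqueness theorem identifies that limit point.

The Schauder–Tychonoff theorem gives a fixed point $\psi$, which is smooth by repeated use of the regularity statement in (F5). Set $\tau=\nabla^2\psi\circ(\nabla\psi)^{-1}$.

The diffeomorphism $\nabla\psi$ carries the metric $\nabla^2\psi$ to $\tau^{-1}$, and the normalized measure $e^{-\psi}dx$ to $\nu$. So claim 1 follows from the last part of (F5). Claim 2 is the integration by parts
$$\int\langle\nabla\psi,F(\nabla\psi)\rangle\,e^{-\psi}dx=\int\operatorname{tr}\big(DF(\nabla\psi)\,\nabla^2\psi\big)\,e^{-\psi}dx .\qquad∎$$

**Proof of Theorem 4.** *Step 1: reductions.* Scaling $\nu$ and $\lambda$ by the same factor, we may assume that $\nu$ is a probability measure.

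Convolving $V$ with a narrow Gaussian keeps it nonnegative, even and convex. It also makes $V$ smooth, with bounded derivatives of every positive order. As the width tends to zero, the gradients converge boundedly almost everywhere.

Next, convolve $\nu$ with $N(0,\eta\mathbb I)$, multiply by $e^{-\eta|y|^2/2}$ and renormalize. The result satisfies the hypothesis of Lemma 9 with $a=\eta$ and $b=\eta+1/\eta$. Its density converges to that of $\nu$ in $L^1((1+|y|)\,dy)$ as $\eta\downarrow0$.

All three integrals in the theorem converge under these approximations, so the hypothesis holds with $\lambda+o(1)$. We may therefore assume both regularity properties.

Let $\mathcal T=\tau(y)\oplus\mathbb I$. The metric $\mathcal T^{-1}$ is bi-Lipschitz equivalent to the Euclidean metric, hence complete. With the product measure $\mu$, its curvature is at least $1/2$. In this metric, the singular values of $dg$ are those of $Dg\,\mathcal T^{1/2}$. Multiplying by cutoffs and using dominated convergence extends Theorem 3 to bounded smooth $g$ with bounded Jacobian.

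*Step 2: a lower bound on the entropy.* Let $\mathsf U_s$ be the Ornstein–Uhlenbeck semigroup in the variable $z$:
$$\mathsf U_sf(y,z)=\mathbb E_{\zeta\sim\gamma}\,f\big(y,\,e^{-s}z+\sqrt{1-e^{-2s}}\,\zeta\big).$$
For smooth $h$ with bounded derivatives,
$$2\int_0^\infty\mathbb E_z|\nabla_z\mathsf U_sh|^2ds=\operatorname{Var}_zh.\tag{11}$$

Put $g_s=\nabla_z\mathsf U_sf=e^{-s}\,\mathsf U_s\nabla_zf$ and $m_s=\mathbb E_\mu|g_s|^2$. Then $2\int_0^\infty m_s\,ds=v$. Jensen's inequality gives $\mathbb E_\mu[g_sg_s^\top]\preceq e^{-2s}\lambda\mathbb I$. By (2) and the log-sum inequality,
$$2\int_0^\infty\operatorname{Ent}_\mu(g_s)\,ds\ge\int_0^\infty2m_s\log\frac{2m_s}{2e^{-2s}\lambda}\,ds\ge v\log\frac v\lambda.\tag{12}$$

*Step 3: the Frobenius term.* Let $w=\mathcal T^{1/2}\nabla f$ and $\Lambda_s=\mathbb I\oplus e^{-s}\mathbb I$. The matrix $\mathcal T$ does not depend on $z$ and commutes with $\Lambda_s$. Hence $\mathcal T^{1/2}\nabla\mathsf U_sf=\Lambda_s\mathsf U_sw$.

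The entries of $Dg_s\,\mathcal T^{1/2}$ are the $z$-derivatives of this vector. Applying (11) to each coordinate of $w$ gives
$$2\int_0^\infty\mathbb E_\mu\|Dg_s\,\mathcal T^{1/2}\|_F^2\,ds\le\mathbb E_\mu|w|^2\le\mathbb E_\mu\big[f\,\langle\mathcal T\nabla V,\nabla V\rangle\big].\tag{13}$$

*Step 4: the nuclear term.* Let $Z=\mathcal T^{1/2}\,\nabla^2f\,\mathcal T^{1/2}$. The matrix $Dg_s\,\mathcal T^{1/2}$ consists of the $z$-rows of $e^{-s}(\mathsf U_sZ)\Lambda_s$. Therefore
$$\|Dg_s\,\mathcal T^{1/2}\|_*\le e^{-s}\,\mathsf U_s\|Z\|_* .$$
Gaussian integration by parts and $|f-\frac12|\le\frac12$ give
$$|g_s|\le\frac{e^{-s}}{2\sqrt{1-e^{-2s}}}.$$
Also $\nabla^2f=f\,(\nabla V\nabla V^\top-\nabla^2V)$ with $\nabla^2V\succeq0$. Since $\int_0^\infty e^{-2s}(1-e^{-2s})^{-1/2}ds=1$, we conclude that
$$2\int_0^\infty\mathbb E_\mu\big[|g_s|\,\|Dg_s\,\mathcal T^{1/2}\|_*\big]ds\le\mathbb E_\mu\|Z\|_*\le\mathbb E_\mu\big[f\,\langle\mathcal T\nabla V,\nabla V\rangle+\operatorname{tr}(\mathcal T\nabla^2V)\big].\tag{14}$$

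*Step 5: integration by parts.* Let $\chi=3-2f$, so that $1\le\chi\le3$ and $\nabla\chi=2f\,\nabla V$. To the vector field $\chi\nabla V$, apply claim 2 of Lemma 9 in $y$ and Gaussian integration by parts in $z$. This gives
$$\mathbb E_\mu\big[2f\,\langle\mathcal T\nabla V,\nabla V\rangle+\chi\operatorname{tr}(\mathcal T\nabla^2V)\big]=\mathbb E_\mu\big[\chi\,\langle x,\nabla V\rangle\big]\le3\,\mathbb E_\mu\langle x,\nabla V\rangle .$$
The last step uses $\langle x,\nabla V\rangle\ge0$, which holds because $V$ is even and convex.

The left side is at least the sum of the right sides of (13) and (14). Applying Theorem 3 to each $g_s$ in (12) proves the claim with constant $3\cdot151=453$. ∎

### A.3 Proofs from Section 5

**Proof of Proposition 5.** Let $\Psi(r)=\gamma\{|x_1|>r\}$. For $r\ge0$ we use the standard bounds $\Psi(r)\le e^{-r^2/2}$ and $-\Psi'(r)\le(r+1)\Psi(r)$.

Choose $r$ with $\Psi(r)=2\varepsilon/d$, and let $K=[-r,r]^d$. For large $d$ we have $1\le r\le2\sqrt{\log d}$. Hence
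$$\operatorname{Inf}(K)\le d\,r\,|\Psi'(r)|\le2\varepsilon\,r(r+1)\le16\varepsilon\log d,\qquad\gamma(K^c)\ge2\varepsilon-2\varepsilon^2\ge3\varepsilon/2 .$$

Call a coordinate $l$ *light* if the $l$-th diagonal entry of $P_S$ is at most $d^{-1/2}$. All but at most $d^{3/4}$ coordinates are light. Let $K'$ be the set defined by the light constraints alone. Then $\gamma(K'\setminus K)\le2\varepsilon d^{-1/4}$.

Let $y=P_Sx$. Outside an event of probability at most $d\exp(-d^{1/4}/2)$, every light coordinate of $y$ has magnitude at most $d^{-1/8}$. Each coordinate of $z$ has variance at most $1$. So for such $y$, the conditional probability of leaving $K'$ is at most
$$d\,\Psi(r-d^{-1/8})\le2\varepsilon\exp\big((r+1)d^{-1/8}\big)\le1/2 .$$
On these slices, the better constant approximation to $\mathbf 1_{K'}$ is $1$. Therefore every $S$-junta $L$ satisfies, for large $d$,
$$\gamma(K\triangle L)\ge3\varepsilon/2-4\varepsilon d^{-1/4}-d\exp(-d^{1/4}/2)>\varepsilon .$$
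This proves claim 1.

For claim 2, note that
$$\mathbb E\big|\|x\|_\infty-h(x)\big|\ge\int_0^\infty\gamma\big([-r,r]^d\,\triangle\,\{h\le r\}\big)\,dr .$$
As $\varepsilon$ ranges over $[1/16,1/8]$, the corresponding $r$ ranges over an interval of length at least $\log2/(1+2\sqrt{\log d})$. On this interval the integrand exceeds $1/16$, by claim 1. The result follows from $\mathbb E\|x\|_\infty\le\sqrt{2\log(2d)}$. ∎
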